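# Threshold estimation in dose-response settings: faster rates and confidence intervals for a cusp of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating the threshold at which a regression function leaves its baseline, from $m$ responses at each of $n$ doses. For a cusp of integer order $k$, the $p$-value based estimator of Mallik, Sen, Banerjee and Michailidis has error of exact order $N^{-1/(2k+1)}$, $N=mn$, under its best allocation $m\asymp n^{2k}$. We construct an estimator that does not use $k$, which may be any real number above $1/2$. For every allocation, and for random or fixed designs, its error is $O_P(r_n)$, where $r_n=\max\{N^{-1/(2k+1)},1/n\}$. Moreover, at every regression function with such a cusp, the error is $o(r_n)$ with a limiting probability that can be set arbitrarily close to one. This needs no additional smoothness. Under a Hölder condition the gain is polynomial and the rate is optimal. A companion estimator has a standard normal limit after studentization. We obtain two-sided confidence intervals for unknown $k$, and prove the minimax lower bound conjectured for this setting.

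Keywords: *Adaptive estimation, baseline value, change point, extrapolation, minimax rate, repeated measurements.*

## 1 Introduction

Many dose-response experiments are described by the model

$$Y=\mu(X)+\epsilon, \tag{1}$$

where the error has mean zero and the function $\mu$ on $[0,1]$ satisfies

$$\mu(x)=\tau \ \text{ for } x\le d_0,\qquad \mu(x)>\tau \ \text{ for } x>d_0 . \tag{2}$$

The baseline $\tau$ is unknown, and $\mu$ need not be monotone. The parameter of interest is the threshold $d_0$, which in pharmacology is the minimum effective dose. One observes $m$ responses at each of $n$ doses, for a total budget of $N=mn$.

Mallik, Sen, Banerjee and Michailidis (2013), henceforth MSBM, analyzed the estimator of Mallik et al. (2011), which fits a stump to the $p$-values computed at the individual doses. They assume that $d_0$ is a cusp of known integer order $k$, with $\mu^{(k)}$ continuous to its right, and that $m=m_0n^\beta$. Their Theorem 1 gives the rate $n^{-\min(1,\beta/(2k))}$. For the best allocation, $\beta=2k$, this is $N^{-1/(2k+1)}$, and their Theorem 3 gives a continuous limit law at that scale. They conjecture that this rate is optimal (their Remark 4). They leave open the construction of two-sided confidence intervals (CIs) for unknown $k$ (their Section 4.1), and they note that their estimator has no limit law under a fixed design.

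Those results are sharp for the stump, so an improvement requires another estimator. We assume only that

$$\mu(d_0+t)-\tau\sim\xi t^k\quad (t\downarrow0),\qquad\text{with } \xi>0 \text{ and real } k>1/2 \text{ both unknown}, \tag{3}$$

and we let $m=m_n\ge1$ be arbitrary. Put

$$r_n=\max\{N^{-1/(2k+1)},\,n^{-1}\}.$$

For any prescribed $\delta\in(0,1/2]$ we construct an estimator $\hat d$ such that, for every $\mu$ satisfying (2) and (3),

$$\hat d-d_0=O_P(r_n)\qquad\text{and}\qquad \limsup_{n\to\infty}P\big(|\hat d-d_0|>\varepsilon r_n\big)\le\delta\quad\text{for all }\varepsilon>0. \tag{4}$$

The first statement improves the rate of MSBM polynomially when $\beta<2k$. The second improves on it for every $\beta$, including $\beta=2k$, under weaker assumptions than theirs. Both come from Theorem 1, which bounds the error in terms of the remainder in (3). If the relative remainder is $O(t^s)$, the rate is $\max\{N^{-1/(2k+2s+1)},1/n\}^{s+1}$ up to an iterated logarithm, with neither $k$ nor $s$ known. In particular, the spacing $1/n$ of the doses is not a barrier. Theorem 2 gives a studentized normal limit, at a scale $o(r_n)$, for random and fixed designs. Theorem 3 gives lower bounds, including the conjectured one, and shows that (4) cannot hold with $\delta=0$ when $m=O(n^{2k})$.

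There is a considerable literature on the case $m=1$. Mallik, Banerjee and Sen (2013) obtain the rate $N^{-1/(2k+1)}$ with a bandwidth that depends on $k$. The rates proved for the gradual-change estimators of Vogt and Dette (2015) and Hušková, Neumeyer and Selk (2026) are no faster. Döring and Jensen (2015) allow an unknown exponent in a fully parametric model.

The closest results concern singularities of *known* order. Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) showed that smoothness away from a singularity improves the rate of locating it, and the exponent $(s+1)/(2k+2s+1)$ appears in the latter paper for a white noise model. Goldenshluger et al. (2008) adapt to the smoothness. Bengs and Holzmann (2019) obtain normal limits and adaptive CIs for kinks of known integer order with $s\ge1$. These papers allow a smooth background, whereas our baseline is constant. What is new here is that the order is unknown, that the remainder may vanish arbitrarily slowly, and that all allocations are covered.

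The main tool is a stability inequality (Lemma 2). Suppose that two functions of the form $(x-d)_+^\kappa e^{q(x)}$, with $q$ a polynomial, have nearly equal means on a few blocks at distance of order $h$ from the threshold. If the relative discrepancy is $\eta$, then their thresholds differ by $O(\eta h)$, without any prior bound on the competing $\kappa$ or $q$. This lets us extrapolate to $d_0$ from doses where the signal is strong.

We choose $h$ by intersecting confidence sets, an idea due to Lepski (1990) and Goldenshluger and Nemirovski (1997). The critical values grow from an estimate of $r_n$, and this avoids a logarithmic loss at the scale $r_n$ itself. An iterated logarithm as the price of adaptation in probability appears in Carpentier and Kim (2015) for tail indices. For the general phenomenon of beating a minimax rate at every fixed parameter, see Brown, Low and Zhao (1997).

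Section 2 describes the estimator and the assumptions. Section 3 contains the rates, the limit law and the lower bounds, and Section 4 treats CIs. Proofs are in the Appendix.

## 2 Problem formulation

Label the doses in increasing order, $X_1<\dots<X_n$, and set $X_i=0$ for $i\le0$. The data are

$$Y_{it}=\mu(X_i)+\epsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le m .$$

Write $\bar Y_i$ and $\bar\epsilon_i$ for averages over $t$. All limits are taken as $n\to\infty$.

### 2.1 The estimator

The user chooses an integer $p\ge0$ and a level $\delta\in(0,1/2]$. The choice $p=0$ suffices for (4). Put $K=2p+4$. The odd-numbered doses supply a rough location and scale, and the even-numbered doses are used to extrapolate.

**Baseline and noise level.** For $c\in\mathbb R$ let

$$S_c(i)=\sum_{l\le i,\ l\text{ odd}}(\bar Y_l-c),\qquad U(c)=\operatorname*{sargmin}_{0\le i\le n}S_c(i),$$

where sargmin is the smallest minimizer. Thus $U(c)$ is the split index of a least squares stump whose lower and upper heights are symmetric about $c$. Let $\bar\tau$ and $\hat\sigma^2$ be the sample mean and variance of all responses with odd $i\le\sqrt n$. Let $\hat\tau$ be the mean of all responses with odd $i\le U(\bar\tau+\hat\sigma n^{-1/8})/2$.

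**Pilot location and scale.** Let $\mathcal L$ consist of those $\ell\in\{1,2,4,\dots\}$ with $\sqrt N\le m\ell\le N$. With $y_\ell=\hat\sigma/\sqrt{m\ell}$, define

$$\Delta(\ell)=\ell+|U(\hat\tau+2y_\ell)-U(\hat\tau+y_\ell)|,\qquad \tilde\ell=\operatorname*{sargmin}_{\ell\in\mathcal L}\Delta(\ell),\qquad \tilde\imath=U(\hat\tau+y_{\tilde\ell}).$$

We will see that $\tilde\ell/n$ has the order of $r_n$.

**Extrapolation.** For $j\ge0$ put $\ell_j=2^j\tilde\ell$. Call level $j$ *admissible* if $\tilde\imath+(4K+2)\ell_j\le n$. For such $j$, form the blocks

$$B_{jb}=\{i\text{ even}:\ 4b\ell_j<i-\tilde\imath\le(4b+2)\ell_j\},\qquad b=0,\dots,K,$$

each of which has $\ell_j$ elements. Let $R_{jb}$ be the mean of $\bar Y_i-\hat\tau$ over $B_{jb}$. For a function $g$, let $g_{jb}$ be the mean of $g(X_i)$ over $B_{jb}$. Set

$$\hat\sigma_j=\frac{\hat\sigma}{\sqrt{m\ell_j}},\qquad \lambda_j=\Big\{2\log\frac{(K+1)(j+1)(j+2)}{\delta}\Big\}^{1/2}.$$

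Let $\mathcal G(d)$ be the family of functions $x\mapsto(x-d)_+^\kappa e^{q(x)}$, where $\kappa>0$ and $q$ is a polynomial of degree at most $p$. The lack of fit of a candidate threshold $d$ is

$$T_j(d)=\inf_{g\in\mathcal G(d)}\ \max_{1\le b\le K}\frac{|R_{jb}-g_{jb}|}{\hat\sigma_j}.$$

Call level $j$ *active* if $R_{j0}>2\lambda_j\hat\sigma_j$. This says that the $p$-value for the baseline hypothesis on block $0$ is small. For an active level put

$$\mathcal C_j=\Big\{d\in[0,1]:\ T_j(d)<\inf_{d'\in[0,1]}T_j(d')+3\lambda_j\Big\},$$

and otherwise put $\mathcal C_j=[0,1]$. These sets are nonempty. They are also relatively open, because $T_j$ is an infimum of continuous functions.

**Choice of level.** Let $\hat J$ be the largest admissible $J$ with $\mathcal C_0\cap\dots\cap\mathcal C_J\ne\emptyset$, and let $I_j=[X_{\tilde\imath-2\ell_j},X_{\tilde\imath+2\ell_j}]$. The estimator is

$$\hat d=\text{the point of } I_{\hat J}\text{ nearest to }\inf(\mathcal C_0\cap\dots\cap\mathcal C_{\hat J}). \tag{5}$$

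If any step is undefined, which has probability tending to zero, we put $\hat d=1/2$.

### 2.2 Basic assumptions

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ and $\omega(2t)\le C_\omega\,\omega(t)$ for some constant $C_\omega$. Fix a real $k>1/2$, a modulus $\omega$ and $\zeta\in(0,1/4]$. None of these is used by the estimator.

1. The function $\mu$ belongs to the class $\mathcal F(k,\omega)$. This means that (2) holds with $d_0\in[\zeta,1-\zeta]$ and that
$$\big|\mu(d_0+t)-\tau-t^ke^{q_0(t)}\big|\le t^k\omega(t),\qquad 0<t\le\zeta, \tag{6}$$
for a polynomial $q_0$ of degree at most $p$ whose coefficients are at most $1/\zeta$ in absolute value.

2. The errors are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the design.

3. The distribution function $F$ has a continuous positive density $f$ on $[0,1]$. The doses are either the order statistics of a sample from $F$ (random design) or $X_i=F^{-1}(i/n)$ (fixed design).

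Theorems 1 and 2 hold along every sequence of functions in $\mathcal F(k,\omega)$, and so hold uniformly over that class.

**Remark 1.** Every $\mu$ satisfying (2) and (3), with $0<d_0<1$, lies in such a class. Take $q_0=\log\xi$, take $\zeta$ small, and put
$$\omega(t)=\sup_{0<u\le\zeta}\big|u^{-k}\{\mu(d_0+u)-\tau\}-\xi\big|\min(1,t/u).$$
By Taylor's theorem this covers every function allowed by MSBM. Suppose further that $\mu(d_0+t)-\tau=t^kw(t)$, where $w(0)>0$ and $w$ is Hölder smooth of order $s\le p+1$. Expanding $\log w$ then gives (6) with $\omega(t)=L_0t^s$. For integer $k$, this is the case when $\mu^{(k)}$ is Hölder smooth of order $s$ to the right of $d_0$.

## 3 Main results

### 3.1 Rate of convergence

For $h\ge r_n$ define

$$v_n(h)=\left\{\frac{\log\big[\{1+\log(h/r_n)\}/\delta\big]}{Nh^{2k+1}}\right\}^{1/2},\qquad \rho_n=\inf_{r_n\le h\le1}h\{\omega(h)+v_n(h)\}.$$

At distance $h$ from the threshold, $\omega(h)$ is the relative error of the local model and $v_n(h)$ is the relative noise.

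**Theorem 1.** *Let Assumptions 1–3 hold. Let $m=m_n\ge1$ be arbitrary and let $\delta=\delta_n\in[1/N,1/2]$.*

*(i) There are events $A_n$ with $P(A_n)\ge1-\delta-o(1)$ such that*
$$(\hat d-d_0)\,1_{A_n}=O_P(\rho_n).$$

*(ii) If $\delta$ is fixed, then $\rho_n=o(r_n)$ and, without restriction to $A_n$, $\hat d-d_0=O_P(r_n)$. In particular, (4) holds.*

The proof is given in Section A.1.

**Remark 2.** Let $\beta=2k$. The limit law of MSBM is continuous. Hence the limiting probability that their estimator falls within $\varepsilon N^{-1/(2k+1)}$ of $d_0$ tends to zero with $\varepsilon$. For $\hat d$ it is at least $1-\delta$ for every $\varepsilon>0$.

For a Hölder remainder, put

$$\psi_n(s)=\max\Big\{\Big(\frac{\log\log N}{N}\Big)^{1/(2k+2s+1)},\ \frac1n\Big\}^{s+1}.$$

**Corollary 1.** *Let $\omega(t)=L_0t^s$ with $s>0$, and let $\delta\ge1/\log N$. Then $\rho_n=O(\psi_n(s))$. In particular, $\delta=1/\log N$ gives $\hat d-d_0=O_P(\psi_n(s))$.*

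Indeed, $h=\psi_n(s)^{1/(s+1)}$ lies in $[r_n,1]$ for large $n$ and satisfies $v_n(h)=O(h^s)$.

For example, take $k=1$ with $\mu'$ Lipschitz to the right of $d_0$. Ignoring the iterated logarithm, the rates compare as follows.

| Allocation | MSBM | Corollary 1 |
|---|---|---|
| $m=n$ | $N^{-1/4}$ | $N^{-2/5}$ |
| $m=n^2$ | $N^{-1/3}$ | $N^{-2/5}$ |
| $m=n^5$ | $n^{-1}$ | $n^{-2}$ |

### 3.2 Asymptotic distribution

For a limit law we fit the same local model at a single level $j=j_n$. Let $(\check d,\check\kappa,\check q)$ minimize

$$\sum_{b=1}^K(R_{jb}-g_{jb})^2$$

over $d\in[0,1]$ and $g(x)=(x-d)_+^\kappa e^{q(x)}\in\mathcal G(d)$. Let $D$ be the $K\times(p+3)$ Jacobian of $(g_{jb})_{b=1}^K$ at the fit, taken with respect to $d$, $\kappa$ and the coefficients of $q$, in that order. The usual standard error is

$$\check s=\hat\sigma_j\big\{[(D^\top D)^{-1}]_{11}\big\}^{1/2}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Let $j_n\to\infty$ be deterministic, and suppose that $a_n=2^{j_n}r_n$ satisfies*
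$$a_n\to0,\qquad Na_n^{2k+1}\omega(a_n)^2\to0. \tag{7}$$
*Then $\check d$ and $\check s$ are well defined with probability tending to one, and*
$$\frac{\check d-d_0}{\check s}\xrightarrow{d}N(0,1).$$
*In probability, $\check s$ has the exact order $N^{-1/2}a_n^{1/2-k}$, which is at most $2^{-j_n(k-1/2)}r_n=o(r_n)$.*

The proof is given in Section A.2.

**Remark 3.** If $m=O(n^{2k})$, then $Nr_n^{2k+1}$ is bounded, so (7) holds whenever $j_n$ grows slowly enough. Thus every function covered by Theorem 3 of MSBM admits a normal limit at a faster rate, although the permissible growth of $j_n$ depends on the function. Under a Hölder condition no such knowledge is needed. The choice $j_n=\lceil\log_2\log n\rceil$ satisfies (7) for all $k>1/2$ and $s>0$, provided that $m=O(n^\beta)$ for some $\beta<2k+2s$.

### 3.3 Lower bounds

For $s>0$ write $\mathcal F_s=\mathcal F(k,L_0t^s)$, with $L_0>0$ fixed. For integer $k$, let $\mathcal F_0$ consist of the functions

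$$\mu(x)=1(x>d_0)\int_{d_0}^xk(x-y)^{k-1}w(y)\,dy,\qquad d_0\in[\tfrac14,\tfrac34],\quad w\in C[0,1],\quad \tfrac12\le w\le2. \tag{8}$$

These are nondecreasing and satisfy the assumptions of MSBM, with $\mu^{(k)}=k!\,w$ to the right of $d_0$. The infima below are over all estimators.

**Theorem 3.** *Let the design be random and the errors be normal.*

*(a) Let $s>0$, or let $s=0$ and $k$ be an integer. There is $c>0$ such that, for every allocation,*
$$\liminf_n\ \inf_{t_n}\ \sup_{\mu\in\mathcal F_s}P\Big(|t_n-d_0|\ge c\max\{N^{-1/(2k+2s+1)},n^{-1}\}^{s+1}\Big)\ge\tfrac14 .$$

*(b) Let $0<s_1<s_2$. There is $c>0$ such that, for every allocation,*
$$\liminf_n\ \inf_{t_n}\ \sup_{s\in[s_1,s_2]}\ \sup_{\mu\in\mathcal F_s}P\big(|t_n-d_0|\ge c\,\psi_n(s)\big)\ge\tfrac14 .$$

*(c) Let $k$ be an integer and $m=O(n^{2k})$. No sequence of estimators satisfies $t_n-d_0=o_P(r_n)$ at every fixed $\mu\in\mathcal F_0$.*

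The proof is given in Section A.3. Part (a) with $s=0$ is the lower bound conjectured by MSBM. Parts (a) and (b) hold even when $k$ is known, so Corollary 1 pays nothing in rate for not knowing $k$. Part (c) shows that $\delta$ cannot be replaced by zero in (4).

**Remark 4.** Part (a) does not conflict with (4). Each member of $\mathcal F_0$ has a modulus, but there is no modulus common to the class. The gain in (4) holds at every member, and is not uniform over all of them.

## 4 Construction of CIs

Neither interval below uses $k$ or an estimate of the design density.

**Corollary 2.** *Let Assumptions 1–3 hold.*

*(i) Fix $\delta$ and $\varepsilon>0$. For every allocation, the interval $\hat d\pm\varepsilon\tilde\ell/n$ has asymptotic coverage at least $1-\delta$. Its length is $2\varepsilon\tilde\ell/n$, where $\tilde\ell/n=O_P(r_n)$.*

*(ii) Under the conditions of Theorem 2, the interval $\check d\pm\Phi^{-1}(1-\alpha/2)\,\check s$ has coverage tending to $1-\alpha$ and length $o_P(r_n)$. Here $\Phi$ is the standard normal distribution function.*

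For (i), Lemma 4 below shows that $\tilde\ell/n$ has exact order $r_n$ in probability, while the error on $A_n$ is $o_P(r_n)$. Part (ii) is immediate from Theorem 2.

These guarantees are asymptotic. They are uniform over each class $\mathcal F(k,\omega)$, but the sample size needed depends on $\omega$, and in (i) also on $\varepsilon$. The numerical constants in Section 2.1 were chosen for the proofs, and we have not studied finite-sample performance.

## A Appendix

The constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $p$, the class, $f$ and the error law. We write $Z_n\asymp_Pz_n$ if $Z_n/z_n$ is positive with probability tending to one and both it and its reciprocal are $O_P(1)$. Put

$$\nu=\mu-\tau,\qquad \xi=e^{q_0(0)},\qquad g_0(x)=(x-d_0)_+^ke^{q_0(x-d_0)},\qquad i_0=\#\{1\le i\le n:X_i\le d_0\}.$$

Then $g_0\in\mathcal G(d_0)$. By (6), there is $\zeta'\in(0,\zeta]$, depending only on the class, such that

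$$0.95\,\xi t^k\le\nu(d_0+t)\le1.05\,\xi t^k,\qquad 0<t\le\zeta'. \tag{9}$$

We abbreviate $r=r_n$ and $v=v_n$. Note that $r\to0$, $nr\ge1$ and $Nr^{2k+1}\ge1$.

We first state two lemmas that are used for both Theorem 1 and Theorem 2.

**Lemma 1.** *Let $W_l=n\{F(X_{i_0+l})-F(d_0)\}$ for $l\le n-i_0$.*

*(a) We have $i_0/n-F(d_0)\to0$ in probability. For every $\eta>0$,*
$$\lim_{L\to\infty}\limsup_nP\Big(\max_{l\ge L}|W_l/l-1|>\eta\Big)=0 .$$

*(b) There is $V_n=O_P(1)$ such that $|X_{i_0+l}-d_0|\le V_n(|l|+1)/n$ for all $l$, and $X_{i_0+l}-d_0\ge(l-1)/(nV_n)$ for all $l\ge1$.*

*(c) For fixed $l\ge1$, $\{n(X_{i_0+l+1}-X_{i_0+l})\}^{-1}=O_P(1)$.*

*Proof.* For the fixed design, $l-1<W_l\le l$ and $W_{l+1}-W_l=1$ for $l\ge-i_0$. For the random design, $i_0$ is binomial. Let $\Gamma_l$ be the partial sums of independent standard exponentials. Given $i_0$, the sequence $(W_l)_{l\ge1}$ has the law of $n\{1-F(d_0)\}\Gamma_l/\Gamma_{n-i_0+1}$. Likewise, $(-W_{1-l})_{1\le l\le i_0+1}$ has the law of $nF(d_0)\Gamma_l/\Gamma_{i_0+1}$. All the claims follow because $\Gamma_l/l\to1$ almost surely, the increments of $\Gamma$ are positive, and $f$ is bounded away from zero and infinity. □

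**Lemma 2.** *For each $V\ge1$ there are $\eta_V>0$ and $C_V$ with the following property. Let $h>0$. Take $K$ nonempty finite subsets of $[d_0+h/V,\,d_0+Vh]$ whose convex hulls are at mutual distance at least $h/V$. Let $g(x)=(x-d)_+^\kappa e^{q(x)}\in\mathcal G(d)$. Suppose that on each subset the ratio of the mean of $g$ to the mean of $g_0$ is within $\eta\le\eta_V$ of one. Then*
$$|d-d_0|\le C_V\eta h,\qquad|\kappa-k|\le C_V\eta,$$
*and $|\log(g/g_0)|\le2\eta$ at some point of each hull.*

*Proof.* The form of $g$ and $g_0$ is preserved by increasing affine changes of variable, so take $d_0=0$ and $h=1$. Take $\eta_V\le1/2$.

Each ratio of means is a weighted average of values of the continuous function $g/g_0$. It therefore equals the value of $g/g_0$ at a point of the hull. Call these points $x_1<\dots<x_K$. Since $g(x_1)>0$, we have $d<x_1$. Hence $\varphi=\log(g/g_0)$ is smooth on $[x_1,\infty)$, and $|\varphi(x_b)|\le2\eta$.

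The divided differences of $\varphi$ of order $p+1$ on $x_1,\dots,x_{p+2}$ and on $x_{p+3},\dots,x_K$ are therefore $O(\eta)$. By the mean value theorem for divided differences, there are $u\in[x_1,x_{p+2}]$ and $u'\in[x_{p+3},x_K]$ at which

$$\varphi^{(p+1)}(x)=(-1)^pp!\,\Big\{\frac{\kappa}{(x-d)^{p+1}}-\frac{k}{x^{p+1}}\Big\}$$

is $O(\eta)$. The polynomials have disappeared, and the constants depend only on $k$, $p$ and $V$. With $a=(\kappa/k)^{1/(p+1)}$ and $\eta_V$ small, we obtain

$$u-d=au\{1+O(\eta)\},\qquad u'-d=au'\{1+O(\eta)\}.$$

Subtraction gives $u'-u=a\{u'-u+O(\eta)\}$. As $u'-u\ge1/V$, it follows that $a=1+O(\eta)$. Thus $\kappa=k+O(\eta)$, and the first equation gives $d=O(\eta)$. □

### A.1 Proof of Theorem 1

We state four lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 3.** *Let $z_n>0$ be deterministic, and let $c_n$ be random with $c_n-\tau\asymp_Pz_n$. Then*
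$$U(c_n)-i_0=O_P\big(1+nz_n^{1/k}+(mz_n^2)^{-1}\big).$$
*If also $z_n+m^{-1/2}=o(n^{-k})$, then $P(U(c_n)\le i_0+2)\to1$.*

**Lemma 4.** *We have $\hat\sigma\to\sigma$ in probability, $\hat\tau-\tau=O_P(N^{-1/2})$, $\tilde\ell\asymp_Pnr$ and $\tilde\imath-i_0=O_P(nr)$.*

Put $h_j=\ell_j/n$. For admissible $j$ define

$$e_j=\max_{0\le b\le K}|R_{jb}-\nu_{jb}|,\qquad \operatorname{bias}_j=\max_{1\le b\le K}|(\nu-g_0)_{jb}|,\qquad \eta_j=\omega(h_j)+\frac{e_j+\lambda_j\hat\sigma_j}{h_j^k}.$$

Since $g_0\in\mathcal G(d_0)$,

$$\hat\sigma_jT_j(d_0)\le e_j+\operatorname{bias}_j . \tag{10}$$

**Lemma 5.** *The event $A_n=\{e_j\le2\lambda_j\hat\sigma_j\text{ for all admissible }j\}$ has probability at least $1-\delta-o(1)$.*

Call an admissible level $j$ *$V$-regular* if the doses in its blocks $1,\dots,K$ are at most $d_0+\zeta'$ and satisfy the location and separation conditions of Lemma 2 with $h=h_j$.

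**Lemma 6.** *(a) For each $V$ there are $\eta_V'>0$ and $C_V'$ such that, if level $j$ is active and $V$-regular and $\eta_j\le\eta'_V$, then*
$$\sup_{d\in\mathcal C_j}|d-d_0|\le C_V'h_j\eta_j .$$

*(b) There are constants $V_0,c_0>0$ and a sequence $Q_n=O_P(1)$ such that the following holds with probability tending to one. Every level with $2^j\ge Q_n$ and $h_j\le c_0$ is admissible and $V_0$-regular, and has $d_0\in I_j$. Such a level is active if $\eta_j<c_0/2$.*

**Preliminaries.** Let $\Lambda(h)^2=\log[\{1+\log(h/r)\}/\delta]$, so that $v(h)=\Lambda(h)(Nh^{2k+1})^{-1/2}$. For $r\le h\le h'$ we have $\Lambda(h)^2\ge\log2$ and
$$0\le\Lambda(h')^2-\Lambda(h)^2\le\log\{1+\log(h'/h)\}.$$
Because $k>1/2$, this gives

$$(h/h')^{k+1/2}\le v(h')/v(h)\le Ch/h' . \tag{11}$$

Let $j^*$ be the largest $j\ge0$ such that $2^jr\le1$ and $\omega(2^jr)\le v(2^jr)$. Set $j^*=0$ if there is none. Put $h^*=2^{j^*}r$ and $\vartheta_n=\omega(h^*)+v(h^*)$. We claim that

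$$\vartheta_n\to0,\qquad h^*\vartheta_n\lesssim\rho_n . \tag{12}$$

If $2h^*\le1$, maximality gives $\omega(2h^*)>v(2h^*)$, so $\vartheta_n\lesssim\omega(2h^*)$ by (11). Thus $\vartheta_n\to0$ along subsequences on which $h^*\to0$. Along subsequences on which $h^*$ is bounded away from zero, we eventually have $j^*>0$, and then $\vartheta_n\le2v(h^*)\lesssim(\log N/N)^{1/2}$. This proves the first claim.

For the second, let $h\in[r,1]$. If $h\ge2h^*$, then $h\omega(h)\ge h^*\omega(2h^*)\gtrsim h^*\vartheta_n$. If $h<2h^*$, then $hv(h)\gtrsim h^*v(h^*)$ by (11). In that case either $\omega(h^*)\le v(h^*)$, or $h^*=r\le h$ and so $h^*\omega(h^*)\le h\omega(h)$. This proves (12).

For $M\ge1$, let $E_M$ be the event on which the conclusion of Lemma 6(b) holds and

$$|\tilde\imath-i_0|\le Mnr,\qquad M^{-1}\le\frac{\tilde\ell}{nr}\le M,\qquad V_n\le M,\qquad Q_n\le M,\qquad \frac\sigma2\le\hat\sigma\le2\sigma .$$

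By the lemmas, $\liminf_nP(E_M)\to1$ as $M\to\infty$. It therefore suffices to argue on $E_M$, with constants that may depend on $M$. Since $\lambda_j\asymp\Lambda(2^jr)$, on $E_M$ we have, uniformly in $j$,

$$h_j\asymp2^jr,\qquad\lambda_j\hat\sigma_j\asymp h_j^k\,v(2^jr). \tag{13}$$

Finally, the intervals $I_j$ increase with $j$, and projection onto an interval containing $d_0$ does not increase the distance to $d_0$. Hence

$$\hat J\ge j\ \text{ and }\ d_0\in I_j\quad\Longrightarrow\quad|\hat d-d_0|\le\sup_{d\in\mathcal C_j}|d-d_0|. \tag{14}$$

**Proof of (i).** We work on $E_M\cap A_n$. By passing to subsequences, we may assume that $j^*$ either tends to infinity or is bounded.

*Case 1: $j^*\to\infty$.* Let $j=j^*-a$, where $a$ is a large fixed integer. Then $h_j\lesssim2^{-a}$. If $a$ is large, Lemma 6(b) applies to level $j$ for all large $n$, and all lower levels are admissible too.

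By Lemma 1(b), every dose used at a level $i\le j$ is at most $d_0+C2^ir$. This is below $d_0+\zeta$ if $a$ is large. Both $\nu$ and $g_0$ vanish to the left of $d_0$. So (6), the inequality $\omega(h^*)\le v(h^*)$, (11) and (13) give

$$\operatorname{bias}_i\lesssim h_i^k\omega(h^*)\le h_i^kv(h^*)\lesssim2^{-a}h_i^kv(2^ir)\lesssim2^{-a}\lambda_i\hat\sigma_i,\qquad i\le j,$$

with constants free of $a$. Fix $a$ so that $\operatorname{bias}_i<\lambda_i\hat\sigma_i$ for all $i\le j$. By (10), $T_i(d_0)<3\lambda_i$, so $d_0\in\mathcal C_i$ for all $i\le j$. Therefore $\hat J\ge j$.

Also $\eta_j\lesssim\vartheta_n\to0$, by (11) and (13). Thus level $j$ is active. Lemma 6(a), (14) and (12) now yield $|\hat d-d_0|\lesssim h^*\vartheta_n\lesssim\rho_n$.

*Case 2: $j^*$ is bounded.* Now $v(r)\lesssim\vartheta_n\to0$. This forces $Nr^{2k+1}\to\infty$, so eventually $r=1/n$, and $m^{-1/2}=o(n^{-k})$. By Lemma 4, $\hat\tau+y_{\tilde\ell}-\tau\asymp_Pm^{-1/2}$. By Lemma 3 we may therefore assume that $\tilde\imath\le i_0+2$.

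Fix $j_1$ with $2^{j_1}\ge M+2$. This level is admissible for large $n$. Its block $0$ has bounded size and contains an index at least $i_0+2$. Lemma 1(b) and (9) give $\nu_{j_10}\gtrsim n^{-k}$, whereas $\lambda_{j_1}\hat\sigma_{j_1}\lesssim n^{-k}v(r)$. Thus level $j_1$ is active for large $n$.

Let $j\le j_1$ be the first active level. The earlier sets $\mathcal C_i$ equal $[0,1]$ and $\mathcal C_j$ is nonempty, so $\hat J\ge j$. Also $\nu_{j0}\ge R_{j0}-e_j>0$, which implies $\tilde\imath+2\ell_j>i_0$. Together with $\tilde\imath\le i_0+2$, this gives $d_0\in I_j$.

It also shows that the indices in blocks $1,\dots,K$ lie in $[i_0+2,\,i_0+C]$. By Lemma 1(b) and (c), level $j$ is $V$-regular outside an event whose limiting probability is arbitrarily small for large $V$. Since $h_j\lesssim h^*$ and $\eta_j\lesssim\vartheta_n\to0$, Lemma 6(a) and (14) again give $|\hat d-d_0|\lesssim\rho_n$.

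**Proof of (ii).** For fixed $L\ge1$, the choice $h=Lr$ gives

$$\rho_n/r\le L\omega(Lr)+L^{1/2-k}\big\{\log[(1+\log L)/\delta]\big\}^{1/2}.$$

Letting $n\to\infty$ and then $L\to\infty$ shows that $\rho_n=o(r)$.

For the unrestricted bound, fix $j$ with $2^j\ge M$. The blocks are determined by the design and the odd-numbered responses. Conditioning on these, Chebyshev's inequality and Lemma 4 give
$$P(e_j>M\hat\sigma_j)\le C/M^2+o(1),$$
with $C$ free of $j$ and $M$. On $E_M\cap\{e_j\le M\hat\sigma_j\}$, (13) gives

$$\eta_j\le o(1)+C_M\,2^{-j(k+1/2)}\sqrt{\log(j+2)} .$$

Take $j$ so large that both parts of Lemma 6 apply for large $n$. If $\hat J\ge j$, then (14) gives $|\hat d-d_0|\lesssim r$. If $\hat J<j$, then $\hat d$ and $d_0$ both lie in $I_j$, whose length is $\lesssim r$ by Lemma 1(b). As $M$ is arbitrary, $\hat d-d_0=O_P(r)$. □

*Proof of Lemma 3.* The inequality of Hájek and Rényi (1955) states that independent centered variables $Z_l$ with variances at most $\varsigma^2$ satisfy
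$$P\Big(\max_{l\ge L}|Z_1+\dots+Z_l|/l\ge x\Big)\le\frac{2\varsigma^2}{Lx^2}.$$
Let $Z(i)=\sum_{l\le i,\ l\text{ odd}}\bar\epsilon_l$, and put
$$\mathcal M(i,L)=\max_{|i'-i|\ge L}\frac{|Z(i')-Z(i)|}{|i'-i|}.$$
For integers $i$ and $L$ determined by the design, it follows that

$$P(\mathcal M(i,L)\ge x\mid\text{design})\le\frac{4\sigma^2}{mLx^2}. \tag{15}$$

We repeatedly use the fact that at least a third of any run of two or more consecutive integers are odd.

There is a positive random $\chi_n$ with $1/\chi_n=O_P(1)$ such that, with probability tending to one,

$$\sum_{i_0<i\le i_0+l,\ i\text{ odd}}\nu(X_i)\ge\chi_n\,l\,(l/n)^k,\qquad3\le l\le n-i_0 . \tag{16}$$

To see this, use Lemma 1(a) to choose $c$ so that $X_{i_0+\lfloor cn\rfloor}\le d_0+\zeta'$ with probability tending to one. For $3\le l\le cn$, there are at least $l/6$ odd indices $i_0+u$ with $l/2\le u\le l$, and each has $u-1\ge l/4$. Lemma 1(b) and (9) give (16) for these $l$. For larger $l$, use $\nu\ge0$ and $l\le n$.

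Consequently, for $l\ge L\ge3$ and indices within range,

$$S_{c_n}(i_0-l)-S_{c_n}(i_0)\ge l\{(c_n-\tau)/3-\mathcal M(i_0,L)\},$$

$$S_{c_n}(i_0+l)-S_{c_n}(i_0)\ge l\{\chi_n(L/n)^k-(c_n-\tau)-\mathcal M(i_0,L)\}.$$

Take $L=\lceil C\{1+nz_n^{1/k}+(mz_n^2)^{-1}\}\rceil$. Then $(L/n)^k\ge C^kz_n$ and $(mL)^{-1/2}\le z_n/\sqrt C$. By (15), both right-hand sides are positive with limiting probability arbitrarily close to one when $C$ is large. This proves the first claim. For the second, use the last display with $L=3$ and $\mathcal M(i_0,3)=O_P(m^{-1/2})$. □

*Proof of Lemma 4.* With probability tending to one, $i_0\ge\sqrt n$. Hence $\hat\sigma\to\sigma$ in probability and $\bar\tau-\tau=O_P(n^{-1/4})$. Lemma 3 with $z_n=n^{-1/8}$ gives $U(\bar\tau+\hat\sigma n^{-1/8})=i_0+o_P(n)$. The cutoff defining $\hat\tau$ therefore lies in $[i_0/4,i_0]$ with probability tending to one. Kolmogorov's maximal inequality then gives $\hat\tau-\tau=O_P(N^{-1/2})$.

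Put $z_n=(Nr)^{-1/2}$, so that $z_n\le r^k$ and $(mz_n^2)^{-1}=nr$. If a possibly random $\ell$ satisfies $\ell\asymp_Pnr$, then $\hat\tau+ay_\ell-\tau\asymp_Pz_n$ for $a=1,2$. By Lemma 3,

$$U(\hat\tau+ay_\ell)-i_0=O_P(nr),\qquad a=1,2. \tag{17}$$

Since $Nr\ge\sqrt N$, the set $\mathcal L$ contains a point of $[nr,2nr)$ for large $n$. Thus

$$\tilde\ell\le\min_{\ell\in\mathcal L}\Delta(\ell)=O_P(nr). \tag{18}$$

To exclude small scales, fix a small $\eta\in(0,1)$ and consider $\ell\in\mathcal L$ with $\ell\le\eta nr$. If there is such an $\ell$, then $nr>1$, so $Nr^{2k+1}=1$. Put $z=\sigma/\sqrt{m\ell}$ and $t=(z/\xi)^{1/k}$. Then

$$c\,\eta^{-1/(2k)}r\le t\le CN^{-1/(4k)} .$$

Let $i_1$ and $i_2$ be the numbers of doses not exceeding $d_0+1.3^{1/k}t$ and $d_0+1.7^{1/k}t$, respectively. Put $L=\lfloor(i_2-i_1)/3\rfloor$. By Lemma 1(a), $L\ge cnt\ge3$ simultaneously for all these $\ell$, outside a design event whose limiting probability tends to zero with $\eta$.

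With probability tending to one, the following also hold for all these $\ell$:

- $\hat\tau+y_\ell-\tau\le1.1z$ and $\hat\tau+2y_\ell-\tau\ge1.9z$;
- $\nu(X_i)\le1.8z$ for all $i\le i_2$;
- the mean of $\nu(X_l)$ over the odd $l\in(i_1,i]$ is at least $1.2z$, for all $i\ge i_1+2$.

The first holds because $z\ge\sigma(Nr)^{-1/2}$, and the second follows from (9). The third holds term by term, by (9), when $X_i\le d_0+\zeta'$. For larger $i$, the doses in $(d_0+\zeta'/2,\,d_0+\zeta']$ contribute at least $cn$ to the sum, while $z\to0$ uniformly.

Suppose now that $\mathcal M(i_1,L)$ and $\mathcal M(i_2,L)$ are both below $z/30$. Comparing the two criteria with their values at $i_1$ and $i_2$, as in Lemma 3, gives

$$U(\hat\tau+y_\ell)<i_1+L,\qquad U(\hat\tau+2y_\ell)>i_2-L .$$

Hence $\Delta(\ell)\ge L\ge c\,\eta^{-1/(2k)}nr$. By (15), the supposition fails with conditional probability at most $C\ell/L\le C\ell/(nr)$. The sum of these bounds over dyadic $\ell\le\eta nr$ is at most $C\eta$.

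Comparing with (18), we find that $\limsup_nP(\tilde\ell\le\eta nr)\to0$ as $\eta\to0$. So $\tilde\ell\asymp_Pnr$, and (17) with $\ell=\tilde\ell$ gives the bound on $\tilde\imath$. □

*Proof of Lemma 5.* We combine truncation with the Berry–Esseen bound, a classical device (compare Friedman, Katz and Koopmans, 1966). Scale so that $\sigma=1$. Let $\Sigma_L$ be a sum of $L$ independent errors, and let $\Sigma'_L$ be the sum of the truncated variables $\epsilon1(|\epsilon|\le\sqrt L)$.

We have $P(\Sigma_L\ne\Sigma_L')\le LP(|\epsilon|>\sqrt L)$ and $|E\Sigma_L'|\le\sqrt L$. For large $L$, the truncated variance lies in $[1/2,1]$. The Berry–Esseen theorem and $2\{1-\Phi(\lambda)\}\le e^{-\lambda^2/2}$ give, for $\lambda\ge0$,

$$P\big(|\Sigma_L|>(\lambda+1)\sqrt L\big)\le e^{-\lambda^2/2}+\gamma(L),\qquad\gamma(L)=C\,E\min\big(L,|\epsilon|^3/\sqrt L\big).$$

Summing geometric series and using dominated convergence,

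$$\sum_{j\ge0}\gamma(2^jL)\le C\,E\min\big(\epsilon^2,|\epsilon|^3/\sqrt L\big)\to0\qquad(L\to\infty).$$

Condition on the design and the odd-numbered responses. Each block at level $j$ then contains $2^jm\tilde\ell$ i.i.d. errors, and $m\tilde\ell\ge\sqrt N$. Moreover $\lambda_j\ge2$ and $(K+1)\sum_je^{-\lambda_j^2/2}=\delta$. So, with probability at least $1-\delta-o(1)$, the mean error in every block at every level $j$ is at most $1.5\lambda_j\sigma/\sqrt{m\ell_j}$ in absolute value.

It remains to account for $\hat\tau$. We have $|\hat\tau-\tau|/(\lambda_j\hat\sigma_j)=O_P(1)\sqrt{h_j}/\lambda_j$, with the $O_P(1)$ factor free of $j$. For fixed $j$, $h_j\to0$ in probability. For all admissible $j$, $h_j\le1$, and $\lambda_j\to\infty$ as $j\to\infty$, uniformly in $\delta$. So the maximum of this ratio over admissible $j$ is $o_P(1)$. Since $\hat\sigma\to\sigma$ in probability, the lemma follows. □

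*Proof of Lemma 6.* (a) Regularity and (6) give $\operatorname{bias}_j\lesssim h_j^k\omega(h_j)$ and $(g_0)_{jb}\gtrsim h_j^k$ for $b\ge1$, with constants depending on $V$. Let $d\in\mathcal C_j$. By (10), some $g\in\mathcal G(d)$ satisfies
$$\max_{b\ge1}|R_{jb}-g_{jb}|<e_j+\operatorname{bias}_j+3\lambda_j\hat\sigma_j .$$
Therefore
$$\max_{b\ge1}|g_{jb}-(g_0)_{jb}|\le2e_j+2\operatorname{bias}_j+3\lambda_j\hat\sigma_j\lesssim h_j^k\eta_j,$$
and Lemma 2 applies.

(b) Let $L_n\ge2$ be the smallest integer such that $|W_l/l-1|\le1/(8K+6)$ for all $l\ge L_n/2$. Put $Q_n=\max(L_n,2|\tilde\imath-i_0|)/\tilde\ell$. This is $O_P(1)$ by Lemmas 1 and 4. If $2^j\ge Q_n$, then $\ell_j\ge L_n$ and $|\tilde\imath-i_0|\le\ell_j/2$.

With probability tending to one, $n-i_0\ge cn$. So the level is admissible when $h_j\le c_0$ and $c_0$ is small, and then $d_0\in I_j$.

The indices $i_0+l$ in blocks $1,\dots,K$ satisfy $3\ell_j\le l\le(4K+3)\ell_j$, and hence $|W_l-l|\le\ell_j/2$. Indices in different blocks differ by at least $2\ell_j$, so their values of $W$ differ by at least $\ell_j$. The bounds on $f$ now give $V_0$-regularity, for a constant $V_0$ and small $c_0$.

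Finally, at least a third of the indices $i_0+l$ in block $0$ have $l\ge\ell_j/2$. By (9), $\nu_{j0}\ge c_0h_j^k$, after decreasing $c_0$ if necessary. If $\eta_j<c_0/2$, then $R_{j0}\ge c_0h_j^k-e_j>2\lambda_j\hat\sigma_j$. □

### A.2 Proof of Theorem 2

Write $j=j_n$ and $H=h_j/f(d_0)$. By Lemma 4, $H\asymp_Pa_n$, $\ell_j\to\infty$ and $\tilde\imath-i_0=o_P(\ell_j)$. By Lemma 6(b), level $j$ is $V_0$-regular with probability tending to one. Lemma 1(a) and the uniform continuity of $f$ give

$$u_i:=\frac{X_i-d_0}{H}=\frac{i-\tilde\imath}{\ell_j}+o_P(1), \tag{19}$$

uniformly over the indices in blocks $1,\dots,K$.

Reparametrize the local model as

$$g(d_0+Hu)=\xi H^k(u-a)_+^\kappa e^{\pi(u)},\qquad\theta=(a,\kappa,\pi),$$

where $a=(d-d_0)/H$ and the polynomial $\pi$ is identified with its $p+1$ coefficients. This is an invertible affine change of parameters. The function $g_0$ corresponds to $\theta_n=(0,k,\pi_n)$ with $\pi_n(u)=q_0(Hu)-q_0(0)$. Hence $\theta_n\to\theta_\infty=(0,k,0)$ in probability.

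Let $G_n(\theta)=(g_{jb})_{b=1}^K/(\xi H^k)$. By (19), $G_n$ and its Jacobian $\dot G_n$ converge in probability to $G$ and $\dot G$, uniformly near $\theta_\infty$, where

$$G(\theta)_b=\frac12\int_{4b}^{4b+2}(u-a)^\kappa e^{\pi(u)}\,du .$$

The matrix $\dot G_\infty=\dot G(\theta_\infty)$ has full column rank. Indeed, a null vector gives a function $\phi(u)=c_1/u+c_2\log u+P(u)$, with $\deg P\le p$, such that $u^k\phi(u)$ integrates to zero on each of the $K$ intervals. Then $\phi$ has $K$ distinct positive zeros. By Rolle's theorem, $\phi^{(p+1)}$ has at least two. But
$$\phi^{(p+1)}(u)=(-1)^pp!\,\{c_2u-(p+1)c_1\}\,u^{-p-2}.$$
So $c_1=c_2=0$, and then $P=0$.

Put $\varepsilon_n=\hat\sigma_j/(\xi H^k)$. Then $\varepsilon_n\asymp_P(Na_n^{2k+1})^{-1/2}$, which tends to zero. Define $Z_n\in\mathbb R^K$ by

$$(R_{jb})_{b=1}^K/(\xi H^k)=G_n(\theta_n)+\varepsilon_nZ_n .$$

By (6) and (7), $\operatorname{bias}_j/\hat\sigma_j\to0$ in probability. Also $(\hat\tau-\tau)/\hat\sigma_j=O_P(\sqrt{a_n})$. Given the design and the odd-numbered responses, the blocks contain disjoint sets of $m\ell_j\ge\sqrt N$ i.i.d. errors. The central limit theorem therefore gives $Z_n\xrightarrow{d}N(0,I_K)$.

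Consider any $\theta$ whose sum of squares is at most that of $\theta_n$. It satisfies $\|G_n(\theta)-G_n(\theta_n)\|\le2\varepsilon_n\|Z_n\|$. The coordinates of $G_n(\theta_n)$ converge to positive limits. So Lemma 2 shows that $a$ and $\kappa-k$ are $O_P(\varepsilon_n)$, uniformly over such $\theta$. Its last assertion then shows that $\pi-\pi_n$ is $O_P(\varepsilon_n)$ at $K$ bounded, separated points. By Lagrange interpolation, the same holds for its coefficients.

The whole sublevel set thus lies within $O_P(\varepsilon_n)$ of $\theta_n$. With probability tending to one, a minimizer $\check\theta$ exists and is interior. It solves

$$\dot G_n(\check\theta)^\top\{\varepsilon_nZ_n-G_n(\check\theta)+G_n(\theta_n)\}=0 .$$

The uniform convergence of $\dot G_n$ gives

$$(\check\theta-\theta_n)/\varepsilon_n=\Sigma\,\dot G_\infty^\top Z_n+o_P(1),\qquad\Sigma=(\dot G_\infty^\top\dot G_\infty)^{-1}.$$

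Hence $(\check d-d_0)/(H\varepsilon_n)\xrightarrow{d}N(0,\Sigma_{11})$. Since $d=d_0+Ha$ depends on no other coordinate of $\theta$, the chain rule gives

$$\check s^2=(H\varepsilon_n)^2\big[\{\dot G_n(\check\theta)^\top\dot G_n(\check\theta)\}^{-1}\big]_{11}=(H\varepsilon_n)^2\{\Sigma_{11}+o_P(1)\}.$$

The theorem follows from Slutsky's lemma and $H\varepsilon_n\asymp_PN^{-1/2}a_n^{1/2-k}$. □

### A.3 Proof of Theorem 3

We use three standard facts; see Tsybakov (2009, Chapter 2). Write $\mathrm{KL}$ for the Kullback–Leibler divergence.

- The total variation distance is at most $(\mathrm{KL}/2)^{1/2}$.
- If $\mathrm{KL}(P_i,P_0)\le\mathcal K$ for $i=1,\dots,J$ and the events $\mathcal E_i$ are disjoint, then $\min_iP_i(\mathcal E_i)\le(\mathcal K+\log2)/\log J$ (Fano's inequality).
- For any event $\mathcal E$, $P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathrm{KL}(P_1,P_0)+\log2$.

In our model, the divergence between regression functions $\mu_1$ and $\mu_2$ is $N\int(\mu_1-\mu_2)^2f/(2\sigma^2)$.

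Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. For $0\le\eta\le1$ put

$$\phi_\eta(u)=\{u+\eta\chi(u)\}_+^k-u_+^k .$$

This function vanishes outside $[-\eta,1]$. It is bounded by $(2\eta)^k$ on $[-\eta,\eta]$ and by $C\eta u^{k-1}$ on $[\eta,1]$. Since $k>1/2$, we get $\int\phi_\eta^2\le C\eta^2$. Define

$$\mu_{h,\eta}(x)=(x-\tfrac12)_+^k+h^k\phi_\eta\big((x-\tfrac12)/h\big).$$

Its threshold is $1/2-\eta h$. Its divergence from $\mu_*(x)=(x-1/2)_+^k$ is at most $CNh^{2k+1}\eta^2$.

At distance $t$ to the right of its threshold, $\mu_{h,\eta}$ equals $t^k$ if $t\le h/2$, and equals $t^k\{1+O(\eta)\}$ otherwise. So for $\eta=c_1h^s$ and small $h$, it belongs to $\mathcal F_s$ with $q_0=0$. One small constant $c_1$ works for all $s$ in a bounded subset of $(0,\infty)$. For integer $k$, its $k$th derivative to the right of the threshold is continuous and equals $k!+O(\eta)$. Thus the membership also holds for $s=0$.

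*Proof of (a).* Take $\eta=c_1h^s$. If $N^{-1/(2k+2s+1)}\ge1/n$, let $h=N^{-1/(2k+2s+1)}$. The divergence is then at most $1/2$ for small $c_1$.

Otherwise let $h=1/(4n\|f\|_\infty)$. With probability at least $1/2$, no dose then falls where $\mu_{h,\eta}$ and $\mu_*$ differ.

In both cases the total variation distance is at most $1/2$. Under one of the two functions, any estimator therefore errs by at least $\eta h/2=c_1h^{s+1}/2$ with probability at least $1/4$.

*Proof of (b).* The use of about $\log N$ competing scales follows the idea of Carpentier and Kim (2015). Put $x_n=\log\log N/N$. If $x_n^{1/(2k+2s_1+1)}<1/n$, apply (a) with $s=s_1$.

Otherwise, $\psi_n(s)=x_n^{(s+1)/(2k+2s+1)}$ for all $s\ge s_1$. The exponent is strictly increasing in $s$. So there are $J\asymp\log N$ values of $s$ in $[s_1,s_2]$ for which the successive $\psi_n(s)$ differ by a factor of two.

For each of them take $h=x_n^{1/(2k+2s+1)}$ and $\eta=c_1h^s$. The thresholds are $1/2-c_1\psi_n(s)$, and the open intervals of radius $c_1\psi_n(s)/3$ around them are disjoint. Each divergence from $\mu_*$ is at most $Cc_1^2\log\log N$, which is below $\frac14\log J$ for small $c_1$ and large $n$. Fano's inequality gives the claim.

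*Proof of (c).* We use a Baire category argument. The set $\Theta$ of pairs $(d_0,w)$ in (8) is a closed convex subset of $\mathbb R\times C[0,1]$, and its interior is dense in it. Suppose that $t_n-d_0=o_P(r_n)$ at every point of $\Theta$. Then $\Theta$ is the union over $n_0$ of the sets

$$\Theta_{n_0}=\big\{(d,w)\in\Theta:\ P_{d,w}(|t_n-d|>r_n)\le\tfrac12\text{ for all }n\ge n_0\big\}.$$

For fixed $n$, the law $P_{d,w}$ is continuous in total variation. Together with Fatou's lemma, this shows that each $\Theta_{n_0}$ is closed. By Baire's theorem, some $\Theta_{n_0}$ contains a ball around an interior point $(d,w)$ of $\Theta$. Let $\mu$ be the corresponding function.

For a small fixed $\eta>0$, put $h=3r_n/\eta$ and

$$\mu_n(x)=\mu(x)+w(d)\,h^k\phi_\eta\big((x-d)/h\big).$$

This function has threshold $d_n=d-3r_n$. It has the form (8) with the continuous function

$$w_n(x)=\begin{cases}w(x+3r_n),&x\le d_n,\\ w(d),&d_n<x\le d,\\ w(x)+w(d)\,\phi_\eta^{(k)}\big((x-d)/h\big)/k!,&x>d.\end{cases}$$

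Here $\phi_\eta^{(k)}$ vanishes on $(0,1/2]$ and is $O(\eta)$ on $[1/2,\infty)$. Thus $\|w_n-w\|_\infty\le C\eta+o(1)$. For small $\eta$, the pair $(d_n,w_n)$ lies in $\Theta_{n_0}$ for all large $n$.

Since $m=O(n^{2k})$, the quantity $Nr_n^{2k+1}$ is bounded, and so is $\mathrm{KL}(P_{\mu_n},P_\mu)$. The event $\{|t_n-d|>r_n\}$ has probability tending to zero under $\mu$. By the third fact above, the same holds under $\mu_n$. Hence $P_{\mu_n}(|t_n-d_n|\ge2r_n)\to1$, which contradicts $(d_n,w_n)\in\Theta_{n_0}$. □
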